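# The optimal margin of error for the probability an individual benefits from treatment in a linear model with arbitrary residuals

Claude

*Autonomous unpublished manuscript*

## Abstract

Ruiz and Madrid Padilla (2022) give a finite-sample margin of error for the Makarov bounds on the probability an individual benefits from treatment (PIBT) in a linear model with Gaussian residuals. We determine, up to a universal constant, how far this margin can be reduced, and we show that the Gaussian assumption is unnecessary. We consider any fixed full-rank design with an intercept, with i.i.d. residuals that are independent of covariates and treatment. Inference is simultaneous over all thresholds and over a set of covariate strata that contains the observed ones.

Let $q$ be the half-width of the simultaneous least squares band for the conditional average treatment effect under standard Gaussian noise. No estimator of the bounds has margin below $\Phi(q)-1/2$, even if the residuals are known to be standard Gaussian. Conversely, one randomized estimator has margin $Cq$ under every residual law, with no condition on moments, symmetry, density or atoms. With $d$ features and $n$ units per arm, the earlier margin has order at least $\min(1,d/\sqrt n)$, while for some designs the optimal order is $\min\{1,\sqrt{d\log d/n}\}$. We do not evaluate the constant $C$ or claim that the estimator is fast to compute.

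## 1 Introduction

### 1.1 Motivation

An average effect does not say how many people a treatment helps. Let $Y_i(0),Y_i(1)$ be potential outcomes, $W_i$ a treatment indicator and $X_i$ a pre-treatment covariate.

**Definition 1.1 (Conditional PIBT).** For a threshold $\delta$ and a stratum $x$, let
$$\theta(\delta,x):=\mathrm{pr}\{Y_i(1)-Y_i(0)>\delta\mid X_i=x\}.$$

This probability is not identified, so one estimates the bounds of Makarov (1982) and widens them by a margin of error. Ruiz and Madrid Padilla (2022), henceforth RM, provide two kinds of margin.

For fixed sub-groups in a completely randomized experiment, their Proposition 2.2 gives a margin that holds for every outcome law and can be computed before any outcome is seen.

When a regression pools information across strata, their Proposition C.4 gives a margin containing $Q(2t)$. Here $t$ bounds the uniform error of the fit, and
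$$Q(t):=\sup_r\mathrm{pr}(r<R\le r+t)\tag{1}$$
is the concentration function of the residual $R$. Since $Q$ is unknown, their Proposition C.7 assumes a linear model with Gaussian residuals to obtain a computable margin.

We ask for the smallest margin that can be computed from the design alone in the linear model, when nothing is known about the residual law. The residuals may be skewed, have no mean, or have a narrow spike at an unknown place. If they have a sizeable atom, $Q(t)$ is small only at $t=0$, so the slopes of a residual-based fit must be exactly right.

### 1.2 Overview of our contributions

All results are for the model in Section 1.3.

Proposition 2.1 gives a lower bound on the margin for every design. It also applies to confidence bands that need only cover the true PIBT, rather than the Makarov bounds.

Proposition 2.2 shows that this lower bound is attained, up to a universal constant, uniformly over all residual laws. There is no logarithmic loss and no side condition linking dimension to sample size. Gaussian residuals are therefore least favorable up to a constant. Most of the work lies in Proposition 2.3, a uniform error bound for linear regression with an arbitrary residual law.

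Section 2.4 compares the optimal margin with that of RM. Section 3 gives designs where the optimal margin tends to zero, although the plug-in bounds from least squares and from least absolute deviations are inconsistent. Appendix A contains the proofs.

#### 1.2.1 Existing work: conditional bounds and regression with unknown residuals

Inference on the Makarov bounds was developed by Fan and Park (2010). Firpo, Galvao and Parker (2023) and Lee (2021) give asymptotic uniform bands for the marginal and conditional bounds. Melnychuk, Feuerriegel and van der Schaar (2024) give an orthogonal learner for the conditional bounds. Ji, Lei and Spector (2023) give model-agnostic inference for bounds averaged over covariates. Uniform inference for quantile regression with many regressors, as in Belloni et al. (2019), assumes a regular density and growth conditions on the dimension.

Three results in robust regression are close to Proposition 2.3.

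- d'Orsi, Novikov and Steurer (2021) bound the Euclidean error of Huber's estimator when only a small fraction of residuals is small. For a fixed design they require symmetric, though not identically distributed, residuals and a well-spread column space.
- Compton and Schramm (2026) adapt, up to logarithms and in Euclidean norm, to mixtures of symmetric log-concave laws under sub-Gaussian random designs.
- Lei, Bickel and El Karoui (2018) prove coordinate-wise asymptotic normality of M-estimators about their means for fixed designs, and use symmetry of the residuals to remove the bias.

We know of no earlier bound of the optimal uniform order that covers every design and every residual law.

Several ingredients are borrowed. The lower bound ends with the classical argument behind the minimaxity of least squares (Anderson, 1955; see El Hanchi, Maddison and Erdogdu, 2024, for quantile risk). Differencing pairs to create symmetry is standard (Honoré and Powell, 1994; Pensia, Jog and Loh, 2020). We use the loss of Huber (1964) and a quantile version of least median of squares (Rousseeuw, 1984). Like Lei et al., we treat an M-estimator as a function of Gaussian variables. Our additions are a paired loss that retains the information in a spike of small mass, a multistage fit built from it, and an analysis that depends on the design only through a Gaussian width.

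### 1.3 Assumptions

We observe $Y_i=Y_i(W_i)$ and condition throughout on the design $(X_i,W_i)_i$. Let $\mathcal X$ be the set of strata at which inference is wanted. It contains every observed $X_i$.

**Assumption 1.2 (Linear model).** For $w=0,1$, $V_w$ is a known finite-dimensional space of bounded functions on $\mathcal X$ that contains the constants. No nonzero member vanishes at all $X_i$ with $W_i=w$. For some $\mu_w\in V_w$,
$$Y_i(w)=\mu_w(X_i)+R_i(w).$$

**Assumption 1.3 (Independent residuals).** The pairs $\{R_i(0),R_i(1)\}$ are i.i.d. and independent of the design. Their law is arbitrary.

We fix $0<\alpha\le1/4$. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\Phi$ is the standard normal distribution function.

## 2 PIBT bounds in the linear model

### 2.1 Overview

Let $\phi_w(x)$ be a basis vector of functions for $V_w$, normalized so that $\sum_{i:W_i=w}\phi_w(X_i)\phi_w(X_i)^T=I$. For independent standard Gaussian vectors $g_0,g_1$, put $G_w(x)=\langle g_w,\phi_w(x)\rangle$. Define
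$$q_\alpha:=\text{the }(1-\alpha)\text{ quantile of }\sup_{x\in\mathcal X}|G_1(x)-G_0(x)|.$$
Under standard Gaussian residuals, $G_1-G_0$ is the error of the least squares estimate of $\tau=\mu_1-\mu_0$. The number $q_\alpha$ depends only on the design, the features and $\mathcal X$. We show that it determines the optimal margin.

### 2.2 The target bounds and a paired estimator

Write $F_w(y\mid x)=\mathrm{pr}\{\mu_w(x)+R_i(w)\le y\}$. The target bounds are
$$\theta^L(\delta,x)=\sup_y\{F_0(y\mid x)-F_1(y+\delta\mid x)\},\qquad \theta^U(\delta,x)=1-\sup_y\{F_1(y+\delta\mid x)-F_0(y\mid x)\}.\tag{2}$$
They satisfy $\theta^L\le\theta\le\theta^U$. The error of an estimator is
$$\mathrm{Err}:=\sup_{\delta,x}\big\{|\hat\theta^L(\delta,x)-\theta^L(\delta,x)|\vee|\hat\theta^U(\delta,x)-\theta^U(\delta,x)|\big\}.$$
It has *margin* $\varepsilon$ over a model if $\mathrm{pr}(\mathrm{Err}\le\varepsilon)\ge1-\alpha$ throughout that model.

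Following RM, we substitute into (2) the residual-based estimates
$$\hat F_w(y\mid x)=\frac1{n_w}\sum_{i:W_i=w}1\{Y_i-\hat m_w(X_i)+\hat m_w(x)\le y\},\tag{3}$$
where $n_w$ is the size of arm $w$. It remains to define the fit $\hat m_w$.

Fix an arm and drop $w$, so that there are $n$ units and $\dim V=d$. Let $\operatorname{osc}(v)=\sup_{\mathcal X}v-\inf_{\mathcal X}v$ and $V^\circ=\{v\in V:\sum_iv(X_i)=0\}$. Put
$$\omega=E\sup_x|G(x)|,\qquad\kappa=\sup_x|\phi(x)|,\qquad\gamma_\eta=\omega+\kappa\sqrt{\log(1/\eta)}.$$
For $s>0$, define the Huber function by $h_s(r)=r^2/(2s)+s/2$ when $|r|\le s$ and $h_s(r)=|r|$ otherwise. Let $h_0(r)=|r|$.

The fit uses two large universal constants, $\lambda$ and $C_*$. Set $a_j=2^jC_*\gamma_\alpha$. If $a_0>1/2$ or $d=1$, take $\hat m=0$. Otherwise let $J$ be the largest index with $a_J\le1/2$.

Using only the design, choose disjoint folds $\mathcal P_0,\dots,\mathcal P_J$ of disjoint pairs of units, as in Lemma A.2. The unpaired units form a set $\mathcal I$ with $|\mathcal I|\ge n/2$. Give each pair $k=(i,i')$ an independent weight $U_k\sim\mathrm{Uniform}(0,1)$, and define
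$$D_k(m)=\frac{\{Y_i-m(X_i)\}-\{Y_{i'}-m(X_{i'})\}}2,\qquad\hat p(m,t)=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}1\{|Y_i-m(X_i)|\le t\}.$$
Stage $j$ produces a fit $m_j$ and a radius $u_j$.

**Stage $J$.** Find the smallest $t\ge0$ for which $\hat p(m,t)\ge2a_J$ for some $m\in V$. Set $u_J=t+1$. Let $m_J$ minimize $\sum_{k\in\mathcal P_J}U_kh_{2u_J}\{D_k(m)\}$ over $V^\circ$.

**Stages $j=J-1,\dots,0$.** Write $u=u_{j+1}$ and $a=a_j$. If $u=0$, keep the previous fit and radius. Otherwise proceed as follows.

1. Choose $(m^*,t)\in V\times[0,\infty)$ to minimize $t$, subject to $\operatorname{osc}(m^*-m_{j+1})\le u$ and $\hat p(m^*,t)\ge2a$. Set $u_j=t$.
2. For $k\in\mathcal P_j$, let $A_k$ be the average of the pair's two residuals from $m^*$. Define
$$\ell_k(r)=1\{|A_k|\le3u\}\{h_{2t}(r)-h_{2u}(r)\}+\lambda a\{h_{5u}(A_k+r)+h_{5u}(A_k-r)\}.\tag{4}$$
3. Let $m_j$ minimize $\sum_{k\in\mathcal P_j}U_k\ell_k\{D_k(m)\}$ over $m\in V^\circ$ with $\operatorname{osc}(m-m_{j+1})\le2u$.

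The output is $\hat m=m_0$. All minima are attained, and ties are broken by a fixed measurable rule.

The loss (4) is even, which lets us use the symmetry of pair differences even when the residuals are skewed. Subtracting $h_{2u}$ removes the noise from pairs far from the spike found in step 1. The last term restores convexity of the total loss without increasing the order of the noise.

### 2.3 The main results

**Proposition 2.1 (A lower bound for every design).** Let Assumptions 1.2 and 1.3 hold, and suppose it is known that $R_i(0)=R_i(1)\sim\mathcal N(0,1)$. Let $\hat L$ be any possibly randomized lower band such that, for some $\varepsilon\ge0$ and all $(\mu_0,\mu_1)$,
$$\mathrm{pr}\{\theta^L(\delta,x)-\varepsilon\le\hat L(\delta,x)\le\theta(\delta,x)\text{ for all }\delta,x\}\ge1-\alpha.$$
Then $\varepsilon\ge2\Phi(q_\alpha)-1$, and this value is attainable in this submodel. In particular, every estimator of the bounds has margin at least $\Phi(q_\alpha)-1/2$.

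**Proposition 2.2 (Sharpness over all residual laws).** Over the model given by Assumptions 1.2 and 1.3, the estimator of Section 2.2 has margin $Cq_\alpha$. Consequently, the infimum $\varepsilon^*$ of the margins attainable over this model satisfies
$$\tfrac13\min(1,q_\alpha)\le\Phi(q_\alpha)-\tfrac12\le\varepsilon^*\le C\min(1,q_\alpha).$$

The upper bound rests on the following statement about one arm.

**Proposition 2.3 (Regression error measured in residual mass).** Under Assumptions 1.2 and 1.3, with probability at least $1-\alpha$,
$$Q\{\operatorname{osc}(\hat m-\mu)\}\le4C_*\gamma_\alpha.$$

**Remark 2.4.** Suppose some closed interval of half-length $t\ge0$ carries residual mass $p\ge8C_*\gamma_\alpha$. Covering it by intervals of length $s>0$ gives $p\le(2t/s+1)Q(s)$. On the event in Proposition 2.3, therefore,
$$\operatorname{osc}(\hat m-\mu)\le16C_*\,t\,\gamma_\alpha/p.$$
This holds for all such intervals at once, and the estimator is told none of them. In particular, an atom of mass $8C_*\gamma_\alpha$ gives exact recovery of the slopes.

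### 2.4 A power analysis with Proposition 2.2

Suppose each arm has $n$ units and $d$ features, including an intercept. Proposition C.7 of RM scales the feature vectors to have norm at most one. Its margin contains the term
$$2\Phi\big(v_{d,\alpha}^{1/2}\,\|(\Psi^T\Psi)^{-1/2}\|_{op}\big)-1,$$
where $\Psi$ is the feature matrix and $v_{d,\alpha}\ge d/3$ is an upper quantile of $\chi^2_d$. Since $\operatorname{tr}(\Psi^T\Psi)\le n$, this term is at least $2\Phi(d/\sqrt{3n})-1$. That formula thus calls for $n\ge cd^2/\varepsilon^2$ on every design when $\varepsilon\le1/4$.

The table gives $q_\alpha$ for three designs, with $\alpha$ fixed and $d\ge2$. In the last two rows $\mathcal X=\{-1,1\}^p$, and the monomials are orthogonal within each arm.

| Features | Order of $q_\alpha$ |
|---|---|
| Indicators of $d$ equal sub-groups | $\sqrt{d\log d/n}$ |
| Main effects and pairwise interactions, $d\asymp p^2$ | at most $d^{3/4}/\sqrt n$ |
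| Main effects only, $d=p+1$ | $d/\sqrt n$ |

In each row $G_1(x)-G_0(x)$ has variance $2d/n$. The first row is a maximum of $d$ independent normals, and the second is a union bound over $2^p$ strata. In the third, the supremum is $\sqrt{2/n}$ times the $\ell_1$ norm of a standard Gaussian vector.

In the first two designs, the sample size can be reduced by a power of $d$ while dropping Gaussianity. In the third, no method improves on the order $d^2/\varepsilon^2$.

## 3 Application: designs on which standard fits fail

The familiar fits cannot replace $\hat m$ in Proposition 2.2. For odd $N\ge3$, let $k=N^2$ and $\mathcal X=\{0,1,\dots,2k\}$. Let $V_0=V_1$ consist of all functions satisfying
$$v(0)=v(1)+k^{-1/2}\sum_{j=1}^k\{v(j)-v(k+j)\}.$$
Each arm has $N$ units in each of the strata $1,\dots,k$, has $3N$ units in each of $k+1,\dots,2k$, and has none in stratum $0$.

**Proposition 3.1.** For these designs and fixed $\alpha$, $q_\alpha=O(\sqrt{\log N/N})$. For each of the following fits in (3), there is a fixed bounded residual law under which the stated event has probability tending to one as $N\to\infty$:

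- least squares, with $\mathrm{Err}\ge1/4$;
- least absolute deviations, with $\mathrm{Err}\ge1/2$.

Least squares fails because it does not align atoms. Least absolute deviations fails because small biases from skewness accumulate across coefficients, a phenomenon that goes back to Huber (1973).

## 4 Discussion

In the linear model with independent residuals, a margin for PIBT can be fixed before the outcomes are collected, as it can for sub-groups. Not knowing the residual law costs only a constant factor.

Our proof gives a large constant, so Proposition 2.2 settles orders of magnitude and does not replace a numerical power calculation. The explicit bound in Proposition 2.1 can be used as it stands to rule out a proposed sample size. Step 1 of the estimator is a combinatorial search, and we give no efficient algorithm for it. We also do not treat inference at a single stratum, or residual laws that vary with the covariates.

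## References

- Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6.
- Belloni, A., Chernozhukov, V., Chetverikov, D., and Fernández-Val, I. (2019). Conditional quantile processes based on series or many regressors. *J. Econometrics* 213.
- Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.
- d'Orsi, T., Novikov, G., and Steurer, D. (2021). Consistent regression when oblivious outliers overwhelm. arXiv:2009.14774.
- El Hanchi, A., Maddison, C. J., and Erdogdu, M. A. (2024). Minimax linear regression under the quantile risk. arXiv:2406.12145.
- Fan, Y. and Park, S. S. (2010). Sharp bounds on the distribution of treatment effects and their statistical inference. *Econometric Theory* 26.
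- Firpo, S., Galvao, A. F., and Parker, T. (2023). Uniform inference for value functions. arXiv:1911.10215.
- Honoré, B. E. and Powell, J. L. (1994). Pairwise difference estimators of censored and truncated regression models. *J. Econometrics* 64.
- Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* 35.
- Huber, P. J. (1973). Robust regression: asymptotics, conjectures and Monte Carlo. *Ann. Statist.* 1.
- Ji, W., Lei, L., and Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.
- Lee, S. (2021). Partial identification and inference for conditional distributions of treatment effects. arXiv:2108.00723.
- Lei, L., Bickel, P. J., and El Karoui, N. (2018). Asymptotics for high dimensional regression M-estimates: fixed design results. arXiv:1612.06358.
- Makarov, G. D. (1982). Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed. *Theory Probab. Appl.* 26.
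- Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18.
- Melnychuk, V., Feuerriegel, S., and van der Schaar, M. (2024). Quantifying aleatoric uncertainty of the treatment effect: a novel orthogonal learner. arXiv:2411.03387.
- Pensia, A., Jog, V., and Loh, P.-L. (2020). Robust regression with covariate filtering: heavy tails and adversarial contamination. arXiv:2009.12976.
- Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.
- Rousseeuw, P. J. (1984). Least median of squares regression. *J. Amer. Statist. Assoc.* 79.
- Ruiz, G. and Madrid Padilla, O. H. (2022). High confidence inference on the probability an individual benefits from treatment using experimental or observational data. arXiv:2205.09094.
- Talagrand, M. (1987). Regularity of Gaussian processes. *Acta Math.* 159.
- Tropp, J. A. (2011). Freedman's inequality for matrix martingales. *Electron. Commun. Probab.* 16.
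- van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

## Appendix A. Proofs of the main results

### A.1 Overview

We use the following results, in which $g,g'$ are independent standard Gaussian vectors.

**(F1)** (Talagrand, 1987.) If $0\in T\subset\mathbb R^D$ and $E\sup_{z\in T}\langle g,z\rangle\le\omega$, then $T$ lies in the closed convex hull of $0$ and vectors $y_1,y_2,\dots$ with $|y_l|\le C\omega/\sqrt{\log(l+1)}$.

**(F2)** (Lieb's theorem; see Tropp, 2011.) For a fixed symmetric matrix $M$ and a bounded random symmetric matrix $Z$, $E\operatorname{tr}e^{M+Z}\le\operatorname{tr}\exp(M+\log Ee^Z)$.

**(F3)** (Pisier, 1986.) If $f$ is a Lipschitz map between Euclidean spaces with derivative $f'$, then for any norm, $E\|f(g)-Ef(g)\|\le\frac\pi2E\|f'(g)g'\|$. Also, by Gaussian concentration, a real $s$-Lipschitz function of $g$ has variance at most $s^2$, and exceeds its mean by more than $s\sqrt{2\log(1/\eta)}$ with probability at most $\eta$.

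**(F4)** For $n$ independent observations and a class of sets of VC dimension $D$, with probability at least $1-\eta$ all empirical frequencies are within $C\sqrt{\{D+\log(1/\eta)\}/n}$ of their expectations. This follows from symmetrization, chaining (van der Vaart and Wellner, 1996) and bounded differences, none of which needs identical distributions.

In Sections A.2 and A.3 we work in one arm with $d\ge2$ and $a_0\le1/2$, since otherwise Proposition 2.3 is trivial.

Give $V^\circ$ the Euclidean norm $|v|^2=\sum_iv(X_i)^2$. On $V^\circ$, $\operatorname{osc}$ is also a norm. Write $v(x)=\langle v,\xi(x)\rangle$, where $\xi(x)$ is the orthogonal projection of $\phi(x)$ onto $V^\circ$. Let $T$ be the convex hull of $\pm\xi(\mathcal X)$. Then $|z|\le\kappa$ on $T$, and $E\sup_{z\in T}\langle g,z\rangle\le\omega$ by Jensen's inequality.

For a pair $k=(i,i')$, set $z_k=\{\xi(X_i)-\xi(X_{i'})\}/2\in T$, so that $|\langle z_k,v\rangle|\le\operatorname{osc}(v)/2$.

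Let $\eta_j=2^{-j}\alpha/16$. Since $\sum_i|\phi(X_i)|^2=d$ and $\alpha\le1/4$,
$$\sqrt{d/n}\le\kappa\le\gamma_\alpha,\qquad\gamma_{\eta_j}\le(1+\sqrt{j+4})\gamma_\alpha\le3\cdot2^{j/2}\gamma_\alpha=\frac3{C_*}\,a_j2^{-j/2}.\tag{5}$$

### A.2 Three key lemmas

The first lemma is a matrix Chernoff bound with the Gaussian width in place of the usual logarithm of the dimension.

**Lemma A.1.** Let $Z_k=b_kz_kz_k^T$ be a finite adapted sequence, with $b_k\in[0,1]$ and $z_k\in T$ possibly random. Put $S=\sum_kZ_k$ and $\bar S=\sum_kE_{k-1}Z_k$. For $\eta\le1/4$, with probability at least $1-\eta$,
$$\tfrac12\bar S-C\gamma_\eta^2I\preceq S\preceq2\bar S+C\gamma_\eta^2I.$$

*Proof.* Take $y_l$ from (F1). Choose an orthonormal basis $e_1,\dots,e_{d-1}$ of $V^\circ$ with $y_l\in\operatorname{span}(e_1,\dots,e_l)$ for $l<d$. Let $\Theta_0=\sum_l\log(l+1)e_le_l^T$. For every $l\ge1$,
$$y_l^T\Theta_0y_l\le\log(l+1)|y_l|^2\le C\omega^2.$$
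By convexity, $z^T\Theta_0z\le C\omega^2$ on $T$. The matrix $\Theta=2\Theta_0+\log(2/\eta)I$ therefore satisfies $\operatorname{tr}e^{-\Theta}\le\eta/2$, and $z^T\Theta z\le p:=C\gamma_\eta^2$ on $T$.

Let $\tilde Z_k=\Theta^{1/2}Z_k\Theta^{1/2}/p$, so that $0\preceq\tilde Z_k\preceq I$. For $s=\pm1$ we have $e^{s\tilde Z_k}\preceq I+(e^s-1)\tilde Z_k$. Operator monotonicity of the logarithm gives
$$\log E_{k-1}e^{s\tilde Z_k}\preceq(e^s-1)E_{k-1}\tilde Z_k.$$
By (F2), the process
$$\operatorname{tr}\exp\Big[-\Theta+\sum_{k\le l}\{s\tilde Z_k-(e^s-1)E_{k-1}\tilde Z_k\}\Big]$$
is a supermartingale in $l$, with initial value at most $\eta/2$.

With probability at least $1-\eta/2$ its final value is below one, so the exponent is negative definite. Conjugating by $\Theta^{-1/2}$ gives $sS-(e^s-1)\bar S\preceq pI$. The two signs give the two inequalities. ∎

**Lemma A.2 (Choice of folds).** If $C_*$ is large enough, there are disjoint folds $\mathcal P_0,\dots,\mathcal P_J$ of disjoint pairs, using at most $n/16$ units, such that
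$$c2^{-j}I\preceq\sum_{k\in\mathcal P_j}z_kz_k^T\preceq C2^{-j}I\qquad(0\le j\le J).$$
The constants $c,C$ do not depend on $C_*$.

*Proof.* Take $|\mathcal P_j|=\lfloor2^{-j}n/64\rfloor$. By (5), $2^{-j}n\ge2a_0n\ge2C_*$, so $|\mathcal P_j|\ge2^{-j}n/128$. Draw the required units one at a time without replacement, pair consecutive draws, and fill the folds in order. At most $n/16$ units are drawn.

For each draw $i$, the conditional mean of $\xi(X_i)\xi(X_i)^T$ is at most $2I/n$. By Lemma A.1 and (5), with probability at least $1-\eta_0$,
$$\sum_{i\text{ drawn}}v(X_i)^2\le|v|^2/2\quad\text{for all }v\in V^\circ.\tag{6}$$

Suppose the pool $\mathcal S$ remains before pair $k$ is drawn, and let $\bar v$ be the mean of $v$ over it. Then
$$E_{k-1}\langle z_k,v\rangle^2=\frac{\sum_{i\in\mathcal S}v(X_i)^2-|\mathcal S|\bar v^2}{2(|\mathcal S|-1)}\le\frac{|v|^2}n.$$
Under (6), the sum in the numerator is at least $|v|^2/2$. Since $v$ sums to zero over all units, Cauchy–Schwarz on the drawn units gives $|\mathcal S|\bar v^2\le|v|^2/30$. The conditional mean is then at least $|v|^2/(6n)$.

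Apply Lemma A.1 to fold $j$ with $\eta=\eta_j$. By (5), its additive error is at most $C2^{-j}/C_*^2$. All the required inequalities thus hold with probability at least $1-\eta_0-\sum_j\eta_j>0$. ∎

**Lemma A.3 (Even losses with random signs).** Fix $t,\sigma,\beta>0$, numbers $r_k\ge0$, pair vectors $z_k$, and even, continuously differentiable functions $\ell_k$. Suppose that
$$\sum_kb_k^2z_kz_k^T\preceq\beta^2I,\qquad\text{where }b_k=\sup_{|s|\le t/2}|\ell_k'(r_k+s)|.$$
Let $K=\{v\in V^\circ:\operatorname{osc}(v)\le t\}$. For independent $\nu_k\sim\mathrm{Uniform}(-1,1)$, define
$$L_\nu(v)=\sum_k|\nu_k|\,\ell_k\{\operatorname{sign}(\nu_k)r_k-\langle z_k,v\rangle\}.$$
Let $\mathcal G$ be the set of $\nu$ for which $L_\nu$ is $\sigma$-strongly convex on $K$, and let $v_\nu$ be the minimizer over $K$. Then
$$\mathrm{pr}\{\nu\in\mathcal G,\ \operatorname{osc}(v_\nu)>4\gamma_\eta\beta/\sigma\}\le\eta.$$

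*Proof.* Since $L_{-\nu}(v)=L_\nu(-v)$, the set $\mathcal G$ is symmetric and $v_{-\nu}=-v_\nu$. In terms of positive and negative parts,
$$\nabla L_\nu(v)=-\sum_k\big\{\nu_k^+\ell_k'(r_k-\langle z_k,v\rangle)+\nu_k^-\ell_k'(-r_k-\langle z_k,v\rangle)\big\}z_k.$$
For $v\in K$, the coefficient of $z_k$ is $b_k$-Lipschitz in $\nu_k$. Hence $|\nabla L_\nu(v)-\nabla L_{\nu'}(v)|\le\beta|\nu-\nu'|$.

Let $\nu,\nu'\in\mathcal G$ have minimizers $v,v'$. Strong convexity and the first-order conditions on $K$ give
$$\sigma|v'-v|^2\le\langle\nabla L_\nu(v')-\nabla L_\nu(v),v'-v\rangle\le\langle\nabla L_\nu(v')-\nabla L_{\nu'}(v'),v'-v\rangle.$$
Thus $\nu\mapsto v_\nu$ is $(\beta/\sigma)$-Lipschitz on $\mathcal G$.

Extend this map to the whole space with the same constant, by Kirszbraun's theorem, and take its odd part. Substitute $\nu_k=2\Phi(g_k)-1$, which is odd and 1-Lipschitz in $g_k$. We obtain an odd $(\beta/\sigma)$-Lipschitz map $f$ with $f(g)=v_\nu$ whenever $\nu\in\mathcal G$. In particular $Ef(g)=0$.

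Given $g$, the vector $f'(g)g'$ is centered Gaussian with covariance at most $(\beta/\sigma)^2I$. By (F3), $E\operatorname{osc}\{f(g)\}\le\pi\omega\beta/\sigma$. The function $\operatorname{osc}\circ f$ is $(2\kappa\beta/\sigma)$-Lipschitz, so Gaussian concentration finishes the proof. ∎

### A.3 The proof of Proposition 2.3

Absorb a constant into the residual so that $\mu\in V^\circ$. Call stage $j$ *good* if
$$\operatorname{osc}(m_j-\mu)\le u_j,\qquad Q(u_j)\le4a_j,\qquad\mathrm{pr}(|R-r|\le u_j)\ge2a_j-a_0\text{ for some }r.\tag{7}$$
It suffices to show that stage $0$ is good with probability at least $1-\alpha$.

The sets $\{(x,y):|y-m(x)|\le t\}$, for $m\in V$ and $t\ge0$, have VC dimension at most $Cd$. By (F4) and (5), for large $C_*$ the event
$$\mathcal E=\Big\{\sup_{m,t}|\hat p(m,t)-E\hat p(m,t)|\le a_0\Big\}$$
has probability at least $1-\alpha/2$.

Fix $j<J$. Condition on the outcomes in $\mathcal I$ and on all outcomes and weights from earlier stages. Assume that $\mathcal E$ holds and that stage $j+1$ is good. We show that stage $j$ is good with conditional probability at least $1-4\eta_j$. This is immediate if $u=u_{j+1}=0$, so let $u>0$. Now $m^*$ and $t$ are fixed, while the residuals in $\mathcal P_j$ remain i.i.d.

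**Step 1: locating the spike.** Every function $\mu+r$, with $r$ constant, satisfies the oscillation constraint in step 1 of the estimator. By (7) at stage $j+1$, some interval of half-length $u$ has mass at least $4a-a_0\ge3a$. On $\mathcal E$ this gives a feasible point, so $t\le u$.

If $t>0$, no point $(\mu+r,t/2)$ is feasible. Hence $\mathrm{pr}(|R-r|\le t/2)\le3a$ for all $r$, and $Q(t)\le3a$. This bound also holds when $t=0$.

Since $\hat p(m^*,t)\ge2a$, there is a unit $i\in\mathcal I$ for which $r^*=(m^*-\mu)(X_i)$ satisfies
$$\mathrm{pr}(|R-r^*|\le t)\ge2a-a_0\ge a.\tag{8}$$
This proves the last two conditions of (7). We also have
$$\operatorname{osc}(m^*-\mu)\le2u,\qquad\mathrm{pr}(|R-r^*|\le9u)\le19Q(u)\le152a.\tag{9}$$
It remains to prove $\operatorname{osc}(m_j-\mu)\le t$. We assume $t>0$ until Step 5.

**Step 2: three kinds of pairs.** For $k\in\mathcal P_j$, define the indicators:

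- $B_k$, that both residuals are within $t$ of $r^*$;
- $O_k$, that at least one residual is within $t$ of $r^*$;
- $M_k$, that both residuals are within $9u$ of $r^*$.

By (8) and (9), $EB_k\ge a^2$, $EO_k\ge a$ and $EM_k\le(152a)^2$. Apply Lemma A.1 three times and use Lemma A.2. By (5), the additive errors are at most $Ca^22^{-j}/C_*^2$. For large $C_*$, with probability at least $1-3\eta_j$,
$$\sum_kU_kB_kz_kz_k^T\succeq ca^22^{-j}I,\qquad\sum_kU_kO_kz_kz_k^T\succeq ca2^{-j}I,\qquad\sum_kM_kz_kz_k^T\preceq Ca^22^{-j}I.\tag{10}$$
These constants depend on neither $\lambda$ nor $C_*$.

**Step 3: convexity.** Put $v=m-\mu$ and $D_k=(R_i-R_{i'})/2$. The objective is
$$L(v)=\sum_kU_k\ell_k(D_k-\langle z_k,v\rangle).$$
Its feasible set contains $K=\{v\in V^\circ:\operatorname{osc}(v)\le t\}$ and is contained in $K'=\{v\in V^\circ:\operatorname{osc}(v)\le3u\}$.

Let $\bar r_k$ be the average of $m^*-\mu$ over the pair. Then
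$$A_k+D_k=R_i-\bar r_k,\qquad A_k-D_k=R_{i'}-\bar r_k,\qquad|\bar r_k-r^*|\le2u.$$
For $v\in K'$, the argument $r=D_k-\langle z_k,v\rangle$ is within $3u/2$ of $D_k$. This has three consequences.

- (i) If $|A_k|\le3u$ and $|r|\le2u$, then $|D_k|\le7u/2$. Both residuals are then within $3u+7u/2+2u<9u$ of $r^*$, so $M_k=1$.
- (ii) If $O_k=1$, one of $|A_k\pm r|$ is at most $t+2u+3u/2<5u$.
- (iii) If $B_k=1$, then $|A_k|\le3u$ and $|D_k|\le t$. If also $v\in K$, then $|r|<2t$.

Write $L=L_1+L_2$, where $L_1$ collects the terms containing $h_{2t}$. The function $L_1$ is convex, and $L_2$ does not involve $t$. The derivative $h_s'$ is Lipschitz, with $h_s''(r)=s^{-1}1\{|r|<s\}$ almost everywhere. By (i) and (ii), the curvature of $L_2$ on $K'$ is therefore bounded below by
$$\frac{\lambda a}{5u}\sum_kU_kO_kz_kz_k^T-\frac1{2u}\sum_kM_kz_kz_k^T.$$
Fix the universal constant $\lambda$ so that (10) makes this matrix positive definite.

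Under (10), $L_2$ and $L$ are then strictly convex on $K'$. By (iii), $L$ is also $\sigma$-strongly convex on $K$, with $\sigma=ca^22^{-j}/t$.

**Step 4: symmetry.** Condition further on the unordered pair $\{R_i,R_{i'}\}$ for each $k$. This fixes $A_k$, $\ell_k$, $|D_k|$ and $M_k$. The signs of the $D_k$ are independent and fair, where we assign an independent sign if $D_k=0$. Hence the variables $\nu_k=U_k\operatorname{sign}(D_k)$ are independent and uniform on $(-1,1)$. The objective has the form in Lemma A.3, with $r_k=|D_k|$.

The function $h_{2t}'-h_{2u}'$ is bounded by one in absolute value and vanishes outside $(-2u,2u)$. The reasoning in (i) gives $b_k\le M_k+2\lambda a$. If the last inequality in (10) holds, Lemma A.2 allows us to take $\beta=Ca2^{-j/2}$. By (5),
$$4\gamma_{\eta_j}\beta/\sigma\le Ct/C_*<t$$
once $C_*$ is large enough.

By Lemma A.3, with probability at least $1-4\eta_j$, (10) holds and the minimizer over $K$ is interior to $K$. By strict convexity it is the unique minimizer over $K'$. It is feasible, so it equals $m_j-\mu$, and stage $j$ is good.

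**Step 5: the case $t=0$.** Steps 2–4 use only that $0<t\le u$ and that (8) and (9) hold. They therefore apply with $t$ replaced by $u/l$, for any integer $l\ge1$, keeping $m^*$ and $r^*$ fixed.

For each $l$, with probability at least $1-4\eta_j$, $L_2$ is strictly convex on $K'$ and the modified objective has a minimizer over $K'$ of oscillation at most $u/l$. By the reverse Fatou lemma, this happens for infinitely many $l$ with probability at least $1-4\eta_j$.

Since $h_{2u/l}\to h_0$ uniformly, $v=0$ then minimizes the actual objective over $K'$. Strict convexity of $L_2$ makes it the only minimizer. It is feasible, so $m_j=\mu$.

**Step 6: stage $J$ and conclusion.** On $\mathcal E$, the argument for (8) gives the third condition of (7) at stage $J$. The second holds because $a_J>1/4$.

For the first, put $t=u_J>0$ and $\ell_k=h_{2t}$. The objective is convex on all of $V^\circ$. The first inequality in (10) follows as before, and makes the objective $\sigma$-strongly convex on $K$ with $\sigma=ca_J^22^{-J}/t$. Also $b_k\le1\le4a_J$. Step 4 therefore applies, and stage $J$ is good with conditional probability at least $1-4\eta_J$.

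The total failure probability is at most $\alpha/2+4\sum_j\eta_j\le\alpha$. ∎

### A.4 The proof of Proposition 2.1

Let $\Lambda(z)=\{2\Phi(z/2)-1\}^+$. In this submodel,
$$\theta(\delta,x)=1\{\tau(x)>\delta\},\qquad\theta^L(\delta,x)=\Lambda\{\tau(x)-\delta\}.$$
We may assume $\varepsilon<1$. Define $r\ge0$ by $\varepsilon=2\Phi(r)-1$.

On the event in the proposition, $\hat L(\delta,x)>0$ for $\delta<\tau(x)-2r$, and $\hat L(\delta,x)\le0$ for $\delta\ge\tau(x)$. Hence
$$\hat\tau(x):=r+\sup\{\delta:\hat L(\delta,x)>0\}$$
satisfies $\sup_x|\hat\tau(x)-\tau(x)|\le r$ with probability at least $1-\alpha$.

Write $\mu_w=\langle b_w,\phi_w\rangle$ and $b=(b_0,b_1)$, and let $\tau_b$ be the corresponding contrast. Give $b$ the prior $\mathcal N(0,s^2I)$. The posterior is $\mathcal N(\bar b,\rho^2I)$, where $\rho^2=s^2/(1+s^2)$. Given the data and any randomization, the set
$$\mathcal C=\{b-\bar b:\ \sup_x|\hat\tau(x)-\tau_b(x)|\le r\}$$
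is closed and convex, and $(\mathcal C-\mathcal C)/2\subset\{b:\sup_x|\tau_b(x)|\le r\}$.

A centered Gaussian measure is symmetric and log-concave, so it gives $(\mathcal C-\mathcal C)/2$ at least the mass of $\mathcal C$. Averaging over the data gives
$$1-\alpha\le\mathrm{pr}\{\rho\sup_x|G_1(x)-G_0(x)|\le r\}.$$
Letting $s\to\infty$ yields $r\ge q_\alpha$, which is the lower bound.

For attainment, let $\tilde\tau$ be the least squares estimate and take $\hat L=\Lambda(\tilde\tau-q_\alpha-\delta)$. When $\sup_x|\tilde\tau-\tau|\le q_\alpha$, concavity of $\Lambda$ on $[0,\infty)$ gives $\theta^L-\Lambda(2q_\alpha)\le\hat L\le\theta^L$.

Finally, an estimator with margin $\varepsilon$ gives the band $\hat L=\hat\theta^L-\varepsilon$, which satisfies the hypothesis with $2\varepsilon$ in place of $\varepsilon$. ∎

### A.5 The proof of Proposition 2.2

Fix an arm. By Anderson's inequality, $q_\alpha$ is at least the $(1-\alpha)$ quantile of $\sup_x|G(x)|$. Considering one stratum at a time gives
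$$q_\alpha\ge\kappa\Phi^{-1}(1-\alpha/2)\ge c\kappa\sqrt{\log(1/\alpha)}.$$
The supremum has variance at most $\kappa^2$, so its median is at least $\omega-\kappa$. Hence $\omega\le q_\alpha+\kappa$, and $\gamma_\alpha\le Cq_\alpha$.

The proof of Proposition 2.3 gives failure probability $\alpha/4$ if we divide each $\eta_j$, and the failure probability of $\mathcal E$, by four. This changes only the numerical constant in (5), and we take $C_*$ large enough to allow it.

Let $H$ and $H_n$ be the population and empirical distribution functions of the true residuals. Put $s=\operatorname{osc}(\hat m-\mu)$. By (3),
$$H_n\{y-\mu(x)-s\}\le\hat F(y\mid x)\le H_n\{y-\mu(x)+s\}.$$
It follows that
$$\sup_{x,y}|\hat F(y\mid x)-F(y\mid x)|\le Q(s)+\|H_n-H\|_\infty.$$
By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), the last term is at most $\sqrt{\log(8/\alpha)/(2n)}\le C\gamma_\alpha$, except with probability $\alpha/4$.

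Each arm thus has uniform error at most $Cq_\alpha$ with probability at least $1-\alpha/2$. By (2), $\mathrm{Err}$ is at most the sum of the two errors, which proves that the margin is $Cq_\alpha$. The remaining inequalities follow from Proposition 2.1, the bound $\mathrm{Err}\le1$, and concavity of $\Phi$ on $[0,\infty)$ together with $\Phi(1)-1/2>1/3$. ∎

### A.6 The proof of Proposition 3.1

Each $G_w(x)$ has standard deviation at most $3/\sqrt N$, and there are $2N^2+1$ strata. A union bound gives the claim about $q_\alpha$.

Take $\mu_0=\mu_1=0$ and $R_i(0)=0$. Both fits recover the control arm exactly, so $\theta^L=1-F_1(\delta\mid x)$ and $\hat\theta^L=1-\hat F_1(\delta\mid x)$. Write $v=\hat m_1$, and let $Q$ refer to $R_i(1)$. The functions $\hat F_1(\cdot\mid x)$ are translates of one function by $v(x)$. The triangle inequality therefore gives
$$2\,\mathrm{Err}\ge Q(|v(x)-v(x')|)\quad\text{for all }x,x'.\tag{11}$$

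For least squares, let $R_i(1)$ be a fair sign. Then $v(1)$ and $v(2)$ are independent means of $N$ signs, and they differ with probability tending to one. Since $Q(s)\ge1/2$ for all $s>0$, (11) gives $\mathrm{Err}\ge1/4$.

For least absolute deviations, let $R_i(1)=S_i+S_i^+$ with $S_i\sim\mathrm{Uniform}(-1/2,1/2)$. For $j\ge1$, $v(j)$ is the sample median in stratum $j$.

The median of $N$ copies of $S_i$ is symmetric and asymptotically normal, with variance $1/\{4(N+2)\}$. The median of $N$ residuals therefore has mean $\{1+o(1)\}(8\pi N)^{-1/2}$ and variance at most $1/N$. Consequently $v(0)-v(1)$ has variance at most $2/N$ and mean
$$\{1+o(1)\}\sqrt k\,(1-3^{-1/2})(8\pi N)^{-1/2}\longrightarrow\infty.$$
Since $Q(s)=1$ for $s\ge3/2$, (11) gives $\mathrm{Err}\ge1/2$ with probability tending to one. ∎
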